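# Single-pass Nyström approximation with the optimal number of bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In existing analyses of single-pass low-rank approximation, the word length grows with $\log(\|A\|_2/\mu)$, where $\mu$ is the target error. We show that this can be avoided by letting the sketch overflow. Let a symmetric $n\times n$ matrix $A$ arrive as a sum of $T$ arbitrary updates. Suppose we know bounds $d\ge\sum_i\min(1,\lambda_i^2/\mu^2)$ and $L\ge\sum_i\log_2\max(1,|\lambda_i|/\mu)$, with $L\ge d$, and a bound on $\|A\|_2$. For sufficiently large $n$, we prove that $\Theta(n(L+d\log 2T))$ bits, kept between updates, are necessary and sufficient for spectral norm error $\mu$ with probability $0.99$. When $L$ dominates, the answer is $(1+o(1))nL$, the cost of storing the approximation even when the eigenvectors are known. Random matrices are not counted, and operations outside the accumulators are taken to be exact.

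Our method keeps the least significant bits of a generalized Nyström sketch and recovers the others after the pass. Given bounds on the individual eigenvalues, a variant performs the product with $A$ in short integer words, whose mean length depends on the geometric mean of the leading eigenvalues instead of the largest one. We also prove that rounding the sketch entrywise to any order-preserving format chosen in advance, floating point included, cannot attain the optimal bit count in general.

## 1. Introduction

We study how many bits are needed to compute, in one pass, a low-rank approximation $\widehat A$ of a symmetric matrix $A\in\mathbb R^{n\times n}$ with $\|A-\widehat A\|_2\le\mu$. The Nyström method and its generalized form build $\widehat A$ from a sketch $Y=A\Omega$, where $\Omega\in\mathbb R^{n\times k}$ is random [7, 12, 17, 18]. Forming $Y$ is the main cost, so one would like to use a short number format for it.

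Carson and Daužickaitė [6] analysed this choice for positive semidefinite $A$. They proposed the heuristic
$$u_p\ll n^{-1/2}\lambda_k/\lambda_1 \tag{1.1}$$
for the unit roundoff $u_p$ of the product, and they identified the narrow range of short formats as an obstacle. Later work [5] removed the condition number from the rounding error bound for suitably chosen column samples. The error still contains the unit roundoff times $\|A\|_2$, so every word needs about $\log_2(\|A\|_2/\mu)$ bits.

Other approaches do not avoid this cost in a single pass. The quantized factorization in [15] has a bit budget that grows with the condition number. The streaming algorithms of [3, 7] use words long enough to hold the data, and their lower bounds concern worst-case spectra. A truncated SVD can be stored with a precision that decreases along the spectrum [1], but this needs the singular vectors. Every column of a random sketch is contaminated by the largest eigenvalue.

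The leading bits of a late column of $Y$ are, however, predictable from the earlier columns. Only its trailing bits are new. Floating point arithmetic keeps the former and discards the latter, whereas integer arithmetic with wrap-around does the opposite.

To state the result, let $s_1\ge\dots\ge s_n$ be the singular values of $A$, put $\bar s_i=\max(s_i,\mu)$, and define
$$d_\mu(A)=\sum_i\min(1,s_i^2/\mu^2),\qquad L_\mu(A)=\sum_i\log(\bar s_i/\mu).$$
Logarithms are to base 2, and $C,c>0$ denote absolute constants that may change between occurrences. Let $\mathcal A$ be the class of symmetric matrices with
$$d_\mu(A)\le d,\qquad L_\mu(A)\le L,\qquad \|A\|_2\le 2^\ell\mu .$$
Here $d\ge10$ is an integer, $\ell\ge5$, and $d\le L\le d\ell$. The last inequality is no restriction.

The input is a sequence of arbitrary real matrices $H_1,\dots,H_T$ with sum $A$. They may be columns, single entries, or contributions from different processors. A *single-pass algorithm with $B$ bits* carries one of $2^B$ states from each update to the next and computes its output from the final state. Random numbers independent of the input are free, as is scratch space. Let $B^*$ be the least $B$ for which error $\mu$ is attainable with probability $0.99$ whenever $A\in\mathcal A$.

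**Theorem 1.1.** *Let $0<\epsilon\le1$ and $n\ge C\epsilon^{-1}d\ell\log n$. For every $T\ge1$,*
$$\max\{(n-d)(L-2d)-1,\ c\,nd\log 2T\}\ \le\ B^*\ \le\ (1+\epsilon)nL+C\epsilon^{-1}nd\log 2T .$$
*The upper bound is attained with an output of rank $O(d)$, computed in polynomially many operations.*

Thus $B^*=\Theta(n(L+d\log2T))$. Moreover, $B^*=(1+o(1))nL$ if $d\log2T=o(L)$ and $d\ell\log n=o(n)$. The first lower bound holds even for $T=1$, when the algorithm sees all of $A$. A conventional sketch pays $d\ell$ in place of $L$, and $L$ can be as small as $O(d+\ell)$.

We make three further contributions. We show that the product with $A$ can itself be done in short words, with $\lambda_1$ in (1.1) replaced by a geometric mean (Theorem 2.3). We prove that order-preserving formats cannot match Theorem 1.1 (Theorem 3.3). We also bound the memory needed to build a preconditioner (Theorem 4.1).

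Several ingredients come from information theory. Linear codes for computing sums go back to Körner and Marton [11]. Recovery of correlated data from residues is studied by Ordentlich and Erez [13] and Romanov and Ordentlich [14], who treat samples from a Gaussian distribution. This is the closest work to our decoder. Random rotation followed by modular summation appears in [2]. The staggering in Section 2.5 is modelled on Foschini's diagonal layering [8], and the multiscale argument in Appendix A on Braverman, Garg and Woodruff [4]. To our knowledge, the resulting bounds for low-rank approximation of arbitrary matrices in $\mathcal A$ are new.

Section 2 presents and analyses the algorithms, and Section 3 gives the lower bounds. Preconditioning is treated in Section 4, examples in Section 5, and we conclude in Section 6.

## 2. Nyström approximation in wrap-around arithmetic

A *sign matrix* has independent, uniform $\pm1$ entries. Let $\Omega=[\Omega_1,\Omega_2]$ be an $n\times k$ sign matrix whose blocks have $k_1=C_0d$ and $k_2=C_1k_1$ columns. The absolute integer constants $C_0$ and $C_1$ are fixed below. We also use a random orthogonal matrix $R$ and a random $S\in\mathbb R^{m\times n}$ with $m\ge k$. Set
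$$\eta=\mu\sqrt k,\qquad \delta=\eta/\sqrt{nT},\qquad \delta'=\eta/(T\sqrt{mk}).$$
We write $\mathrm{rn}$ for entrywise rounding to the nearest integer, and $\mathrm{sr}$ for independent unbiased rounding to one of the two neighbouring integers.

> **Algorithm 2.1.** Single-pass approximation with word lengths $b_0,b_1,\dots,b_k$.
>
> *For $t=1,\dots,T$:*
>
> 1. Form $Z_t=\mathrm{sr}(RH_t\Omega/\delta)$. Add its $j$th column to an accumulator modulo $2^{b_j}$, for $j=1,\dots,k$.
> 2. Add $\mathrm{rn}(SH_t\Omega/\delta')$ to an $m\times k$ accumulator modulo $2^{b_0}$.
>
> *After the pass:*
>
> 3. Read the small accumulator as signed integers and multiply by $\delta'$ to obtain $X$. Compute the upper triangular Cholesky factor $G$ of $X^TX+\eta^2I$, and set $x_j=G_{jj}G^{-1}e_j$.
> 4. For $j=1,\dots,k$, form the prediction $p_j=-\sum_{i<j}(x_j)_i\,z_i$. Let $z_j$ be the integer vector in $p_j+[-2^{b_j-1},2^{b_j-1})^n$ that has the stored residues.
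> 5. Set $[\widehat Y_1,\widehat Y_2]=\delta R^T[z_1,\dots,z_k]$. Let $Q$ be the orthonormal factor in a thin QR factorization of $\widehat Y_1$.
> 6. Set $\widetilde A=Q(\Omega_2^TQ)^\dagger\widehat Y_2^T$ and return $\widehat A=(\widetilde A+\widetilde A^T)/2$ in factored form.

Steps 5 and 6 are the generalized Nyström method [7, 12, 18]. We call $X$ the *pilot*. In the analysis, $Z=\sum_tZ_t$ and $X=\delta'\sum_t\mathrm{rn}(SH_t\Omega/\delta')$ denote the sums without modular reduction, and $z_j$ is the $j$th column of $Z$.

When $A$ is read column by column, so that $T=n$ and $H_t=Ae_te_t^T$, there is a *dense variant*. It uses $Z_t=\mathrm{sr}(RAe_t/\delta)\,e_t^T\Omega$, so that $Z=\mathrm{sr}(RA/\delta)\,\Omega$. The product with $\Omega$ then consists only of additions and subtractions modulo $2^{b_j}$.

### 2.1. Finite precision analysis

We call an event *likely* if it fails with probability at most $10^{-4}$. Each of our upper bounds uses fewer than 100 likely events, and the lemmas are asserted on their intersection. We make the following assumptions.

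1. $A$ is symmetric, $d_\mu(A)\le d$, and $n\ge C_1k$.
2. All operations other than the stated roundings and modular reductions are exact.
3. $\Omega$, $R$, $S$ and the random numbers used for rounding are independent.
4. Either $R$ is Haar distributed, or $R=FD$. Here $D$ is a diagonal matrix of random signs, and $F$ is a fixed orthogonal matrix with $|F_{ij}|\le\sqrt{2/n}$, such as the discrete cosine transform.
5. For each fixed subspace of dimension at most $k$, it is likely that $\|y\|_2/3\le\|Sy\|_2\le3\|y\|_2$ on that subspace.

By (F1) below, assumption 5 holds for a sign matrix with $m=C_1k$ rows, divided by $\sqrt m$. A subsampled randomized Hadamard transform with $m=O((k+\log n)\log k)$ also works [16] and is faster to apply. No assumption is made on the size of the updates or of their partial sums.

### 2.2. Preliminary results

A random vector or matrix $N$ is *$\sigma$-subgaussian* if $\mathbb E\,e^{\langle N,M\rangle}\le e^{\sigma^2\|M\|_F^2/2}$ for all fixed $M$. This implies $\mathbb P(\langle N,M\rangle\ge t)\le e^{-t^2/(2\sigma^2\|M\|_F^2)}$. We use three standard facts, in which $\Psi$ is a sign matrix with $q$ columns.

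* **(F1)** [20, Theorem 4.6.1] There is a constant $C_1\ge8$ with the following property. If $W$ is fixed with $r$ orthonormal columns and $q\ge C_1r$, then all singular values of $\Psi^TW$ lie in $[\sqrt q/2,2\sqrt q]$ with probability at least $1-2e^{-cq}$.
* **(F2)** [19, Theorem 3.2] For fixed $M$, $\|M\Psi\|_2\le C(\|M\|_F+\sqrt q\|M\|_2)$ with probability at least $1-2e^{-q}$.
* **(F3)** If $N\in\mathbb R^{n\times k}$ is $\sigma$-subgaussian and $k\le n$, then $\|N\|_2\le8\sigma\sqrt n$ with probability at least $1-e^{-n}$. This follows from a union bound over $1/4$-nets of the two unit spheres.

We take $C_0$ large enough that these events are likely whenever $q\ge k_1$.

Let $W_r$ contain eigenvectors for the $r$ eigenvalues of largest modulus, and put $A^{(r)}=A(I-W_rW_r^T)$. Assumption 1 gives $s_{d+1}\le\mu$ and $\|A^{(r)}\|_F^2\le d\,\bar s_{r+1}^2$. By (F2) and a union bound, it is likely that
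$$\|A^{(r)}\Omega\|_2\le C\eta\,\bar s_{r+1}/\mu\qquad(0\le r\le k). \tag{2.1}$$

Next, write
$$\delta Z=RY+N,\qquad Y=A\Omega. \tag{2.2}$$
*Conditionally on $R,S,\Omega$, the matrix $N$ is $\eta/\sqrt n$-subgaussian.* Indeed, the errors of $\mathrm{sr}$ are independent and $\frac12$-subgaussian by Hoeffding's lemma, which gives the parameter $\delta\sqrt T/2$. In the dense variant, $N=\delta\Delta\Omega$, where $\Delta$ holds the rounding errors, so the parameter is $\delta\|\Omega\|_2/2$. This is at most $\eta/\sqrt n$ on the event $\|\Omega\|_2\le2\sqrt n$, which is likely by (F1) applied to $\Omega^T$.

The first lemma adapts the usual analysis of randomized approximation [10, 18] to the perturbed sketch.

**Lemma 2.1.** *Steps 5 and 6, applied to $Z$, give $\|A-\widehat A\|_2\le C\mu$.*

*Proof.* Put $N_i=\widehat Y_i-A\Omega_i$. By (2.2) and (F3), $\|N_i\|_2\le8\eta$. By (F1), $K=W_d^T\Omega_1$ has full row rank and $\|K^\dagger\|_2\le2/\sqrt{k_1}$. We have
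$$A-A^{(d)}=(\widehat Y_1-N_1-A^{(d)}\Omega_1)K^\dagger W_d^T .$$
By (2.1), $(I-QQ^T)(A-A^{(d)})$ has norm at most $C\mu$, and its rank is at most $d$. Hence $E=(I-QQ^T)A$ satisfies $\|E\|_2\le C\mu$ and $\|E\|_F\le C\mu\sqrt d$.

The matrices $Q$ and $E$ are independent of $\Omega_2$. Facts (F1) and (F2) show that $\Omega_2^TQ$ has full column rank, $\|(\Omega_2^TQ)^\dagger\|_2\le2/\sqrt{k_2}$, and $\|\Omega_2^TE\|_2\le C\eta$. Since $A$ is symmetric,
$$A-\widetilde A=E-Q(\Omega_2^TQ)^\dagger(\Omega_2^TE+N_2^T).$$
This has norm at most $C\mu$, and symmetrization does not increase it. ∎

The vector $x_j$ has $j$th entry 1 and zeros below it, so the prediction error is $z_j-p_j=Zx_j$. Define
$$\beta_j=\left\lceil\log(G_{jj}/\eta)+\tfrac12\log T\right\rceil+4 .$$
The next lemma shows that $\beta_j$ is essentially the number of unpredictable bits in each entry of $z_j$.

**Lemma 2.2.** *There is an absolute integer constant $C_2$ such that the following hold.*

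*(a) Conditionally on $S$ and $\Omega$, each entry of $Zx_j$ is $2^{\beta_j-1}$-subgaussian. If $R$ is Haar distributed, so is the whole vector.*

*(b) $\sum_j\beta_j\le L_\mu(A)+k(\frac12\log T+8)$.*

*(c) $\beta_j\le\log(\bar s_{\lceil j/C_2\rceil}/\mu)+\frac12\log T+C$ for all $j$.*

*Proof.* Put $|x|_Y^2=\|Yx\|_2^2+\eta^2\|x\|_2^2$ and $|x|_X^2=\|Xx\|_2^2+\eta^2\|x\|_2^2=\|Gx\|_2^2$. The choice of $\delta'$ gives $\|X-SY\|_F\le\eta$. Assumption 5, applied to the range of $Y$, then yields
$$|x|_X^2\le11\,|x|_Y^2,\qquad |x|_Y^2\le19\,|x|_X^2 . \tag{2.3}$$

*Part (a).* The vector $x_j$ depends only on $S$ and $\Omega$, and $|x_j|_X=G_{jj}$. For fixed $y$, each entry of $FDy$ is $\sqrt{2/n}\,\|y\|_2$-subgaussian by Hoeffding's lemma. For Haar $R$, the vector $Ry$ is $\|y\|_2/\sqrt n$-subgaussian, because the even moments of a coordinate on the unit sphere are dominated by those of a Gaussian with variance $1/n$.

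In $\delta Zx_j=RYx_j+Nx_j$, we average first over $N$ and then over $R$. The squared subgaussian parameter of $Zx_j$, or of its entries, is at most
$$\frac{2\|Yx_j\|_2^2+\eta^2\|x_j\|_2^2}{n\delta^2}\le\frac{38\,T\,G_{jj}^2}{\eta^2}\le4^{\beta_j-1}.$$

*Part (b).* Let $W$ be the full eigenvector matrix, and let $I$ and $J$ be index sets of size $q$. The columns of $W_I^T\Omega_J$ are independent, with second moment matrix equal to the identity. Expanding the determinant therefore gives $\mathbb E\det(W_I^T\Omega_J)^2=q!$. By expansion in principal minors and the Cauchy–Binet formula,
$$\mathbb E\det(I_k+Y^TY/\eta^2)=\sum_{q=0}^k\binom kq\frac{q!}{k^q}\sum_{|I|=q}\prod_{i\in I}\frac{s_i^2}{\mu^2}\le\prod_i\Big(1+\frac{s_i^2}{\mu^2}\Big)\le4^{L_\mu(A)+d}.$$
Markov's inequality and (2.3) show that it is likely that
$$\prod_j(G_{jj}/\eta)^2\le10^4\cdot11^k\cdot4^{L_\mu(A)+d}.$$
Hence $\sum_j\log(G_{jj}/\eta)\le L_\mu(A)+3k$, which proves (b).

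*Part (c).* Any $x$ with $j$th entry 1 and zeros below it satisfies $G_{jj}\le|x|_X\le\sqrt{11}\,|x|_Y$. Let $r=\lceil j/C_2\rceil-1$. If $r=0$, take $x=e_j$.

Otherwise $j-1\ge C_2r$. Let $K$ consist of the first $j-1$ columns of $W_r^T\Omega$, and let the first $j-1$ entries of $x$ be $-K^\dagger W_r^T\Omega e_j$. Apply (F1) with $q=j-1$ and $q=j$. The total failure probability is at most $\sum_{j>C_2}4e^{-c(j-1)}$, which is below $10^{-4}$ for large $C_2\ge C_1$. We obtain $W_r^T\Omega x=0$ and $\|x\|_2\le6$.

In both cases $Yx=A^{(r)}\Omega x$. Now (2.1) gives $G_{jj}\le C\eta\,\bar s_{r+1}/\mu$. ∎

From now on we also require $C_0\ge C_2$.

### 2.3. Finite precision error bound

**Theorem 2.3.** *Let assumptions 1–5 hold. Suppose $s_i\le2^{\ell_i}\mu$, where the numbers $\ell_i\ge0$ are known and $\ell_i=0$ for $i>d$. For a sufficiently large absolute constant $C_3$, set*
$$b_0=\lceil\ell_1+\log(mT)+C_3\rceil,\qquad b_j=\left\lceil\ell_{\lceil j/C_2\rceil}+\tfrac12\log T+\tfrac12\log\log n+C_3\right\rceil\quad(j\ge1).$$
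*With probability at least $0.99$, Algorithm 2.1 recovers $Z$ exactly and returns $\widehat A$ with $\|A-\widehat A\|_2\le C\mu$. The same holds for the dense variant. The mean word length satisfies*
$$\frac1k\sum_{j=1}^kb_j\le\frac1d\sum_{i=1}^d\ell_i+\tfrac12\log T+\tfrac12\log\log n+C. \tag{2.4}$$

Overflow thus contributes no error, however often it occurs during the pass.

*Proof.* By (2.1) with $r=0$, the entries of $X/\delta'$ have modulus at most $C2^{\ell_1}mT$. Step 3 therefore reads $X$ correctly.

By Lemma 2.2(c), we can choose $C_3$ so that $4^{b_j-\beta_j}\ge2\ln(2\cdot10^4nk)$ for all $j$. Lemma 2.2(a) and a union bound then make it likely that $\|Zx_j\|_\infty<2^{b_j-1}$ for every $j$. If the first $j-1$ columns have been recovered, the box in step 4 contains $z_j$. It contains no other vector with the same residues. Induction on $j$ and Lemma 2.1 give the error bound.

Finally, each $\ell_i$ occurs in at most $C_2$ of the lengths $b_1,\dots,b_k$, and $k\ge C_2d$. This proves (2.4). ∎

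### 2.4. A rule for the word length

Take the dense variant with fast transforms for $R$ and $S$. The pass then costs $O(n^2\log n+mnk)$ operations in working precision and $n^2k$ short integer additions. Column $j$ of the product uses only the last $b_j$ bits of $\mathrm{sr}(RA/\delta)$. The remaining steps cost $O((n+m)k^2+nk\log n)$ operations.

Suppose that $A$ is positive semidefinite, that $\sum_{i>r}\lambda_i^2\le r\lambda_r^2$, and that $\lambda_1,\dots,\lambda_r$ are known up to constant factors. We may take $\mu=\lambda_r$ and $d=2r$. With $O(r)$ columns we obtain error $O(\lambda_r)$, using words of mean length at most
$$\tfrac12\log n+\log\frac{(\lambda_1\cdots\lambda_r)^{1/r}}{\lambda_r}+O(\log\log n).$$
For comparison, (1.1) asks for $\frac12\log n+\log(\lambda_1/\lambda_r)$ bits at rank $r$.

### 2.5. Working without bounds on individual eigenvalues

We now prove the upper bound in Theorem 1.1. The difficulty is that the $\beta_j$ become known only after the pass, and only their sum is controlled by $L$. We therefore let all columns share one pool of words.

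*Proof of the upper bound.* It suffices to obtain error $C\mu$. Indeed, replacing $\mu$ by $\mu/C$ changes $(d,L,\ell)$ to $(O(d),L+O(d),\ell+O(1))$, which the bound absorbs.

We take $R$ Haar distributed and $m=C_1k$. We keep the pilot as in Theorem 2.3, with $\ell_1=\ell$, and change only how $Z$ is stored and recovered. Part 1 shows that $\beta_j$ bits per entry suffice, given a short check sum. Part 2 defines the pool, Part 3 extracts these bits from it, and Part 4 counts the memory.

*Part 1. Check sums.* Let $a=\lceil\log(10^4nk)\rceil$. Split the rows of $Z$ into $J=\lceil n/a\rceil$ blocks of height $a$, padding with zeros. Write $z_{I,j}$ and $p_{I,j}$ for block $I$ of $z_j$ and $p_j$. By Lemma 2.2(a) and a union bound over $2^a$ sign patterns, the inequality
$$\|z_{I,j}-p_{I,j}\|_1\le a\,2^{\beta_j} \tag{2.5}$$
fails with probability at most $2^ae^{-2a}\le2^{-a}$. It is thus likely to hold for all $I$ and $j$.

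Choose a prime $q\in(2^{6a},2^{6a+1})$ and a uniform random $g\in(\mathbb Z/q)^a$. During the pass, accumulate $g^Tz_{I,j}$ modulo $q$ for all $I$ and $j$. At most $2^a\binom{4a}{a}\le2^{5a}$ integer vectors have $\|v\|_1\le3a$. It is therefore likely that $g^Tv\not\equiv0\pmod q$ for every nonzero such $v$.

Suppose we know $p_{I,j}$ and the residue of $z_{I,j}$ modulo $2^{\beta_j}$. Let $z^0$ be a vector with this residue that is entrywise nearest to $p_{I,j}$. By (2.5), $z_{I,j}=z^0+2^{\beta_j}v$ with $\|v\|_1\le3a/2$. The check sum gives $g^Tv$ modulo $q$, which determines $v$. We find it, and hence $z_{I,j}$, by searching at most $2^{5a}=n^{O(1)}$ candidates.

*Part 2. The pool.* Put $f=\lceil\log2T\rceil$ and $w=\lceil f/\epsilon\rceil$. We work with digits in base $2^w$, of which column $j$ needs $\theta_j=\lceil\beta_j/w\rceil$. By Lemma 2.2(b) and (c), there is an integer $\theta=O(\ell)$, fixed in advance, such that
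$$\theta_j\le\theta,\qquad \sum_j\theta_j\le M-k,\qquad\text{where } M=\lceil L/w\rceil+10k .$$

Give digit $s$ of column $j$, for $0\le s<\theta$, the position $\pi=(j-1)\theta+s$. Draw independent uniform vectors $h_\pi\in\{0,1\}^M$. Call $\pi$ *active* if $s<\theta_j$. The active set is independent of the $h_\pi$, so the active vectors are linearly independent over $\mathbb F_2$ with probability at least $1-2^{-k}$. The matrix they form then has an odd maximal minor, and hence a left inverse modulo $2^w$.

For $1\le\tau<J+k\theta$, define the linear map
$$c_\tau(Z)=\sum_{\pi=(j-1)\theta+s}2^{-ws}\,z_{\tau-\pi,\,j}\,h_\pi^T\ \in\mathbb R^{a\times M},$$
where blocks with index outside $1,\dots,J$ are zero. At each update, round $c_\tau(Z_t)$ to the nearest multiple of $2^{-f}$ and add it to an accumulator modulo $2^w$. This uses words of $w+f$ bits. After the pass, we know $c_\tau(Z)$ modulo $2^w$ up to an entrywise error of at most $T2^{-f-1}\le1/4$.

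*Part 3. Recovery.* We process $\tau=1,2,\dots$ in order and maintain the following invariant. After stage $\tau$, whenever $I+\pi\le\tau$ with $\pi=(j-1)\theta+s$, we know $z_{I,j}$ modulo $2^{w(s+1)}$, and we know it exactly if $s\ge\theta_j-1$.

Consider the term $\pi$ of $c_\tau(Z)$, and let $I=\tau-\pi$. If $\pi$ is inactive or $I$ is out of range, then $z_{I,j}$ is already known and we subtract the term. Otherwise $z_{I,j}=z'+2^{ws}v_\pi$, with $z'$ known and $v_\pi$ an unknown integer vector. In that case we subtract $2^{-ws}z'h_\pi^T$.

What remains is the integer matrix $\sum v_\pi h_\pi^T$ modulo $2^w$, summed over active positions, with an error of at most $1/4$. Rounding removes the error, and the left inverse gives each $v_\pi$ modulo $2^w$. Thus $z_{I,j}$ is known modulo $2^{w(s+1)}$.

If $s=\theta_j-1$, we now know $z_{I,j}$ modulo $2^{\beta_j}$. The earlier columns of block $I$ were completed at earlier stages, so $p_{I,j}$ is available, and Part 1 recovers $z_{I,j}$. This preserves the invariant. After the last stage we know $Z$, and Lemma 2.1 applies.

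*Part 4. Memory.* The assumption on $n$ gives $(J+k\theta)a\le n+Cd\ell\log n\le(1+\epsilon)n$. The pool therefore takes
$$(J+k\theta)\,a\,M(w+f)\le(1+\epsilon)^2\,n\,(L+11kw)$$
bits. The check sums take at most $7aJk=O(nd)$ bits. The pilot takes $O(d^2(\ell+\log(dT)))=O(nd\log2T)$ bits. Since $w=O(\epsilon^{-1}\log2T)$, replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

## 3. Lower bounds

### 3.1. Arbitrary single-pass algorithms

For $V\in\mathbb R^{(n-r)\times r}$, let $P_V$ be the orthogonal projector onto the range of $\begin{bmatrix}I\\V\end{bmatrix}$.

**Lemma 3.1.** *Consider an algorithm with $B$ bits that succeeds with probability $0.99$ on each input $\lambda P_V$ with $\|V\|_2\le1$. Suppose that one output can be correct for both $V$ and $V'$ only if $\|P_V-P_{V'}\|_2\le\rho$. Then $B\ge r(n-r)\log(1/(2\rho))-1$.*

*Proof.* The identity
$$V-V'=[-V',\,I]\,(P_V-P_{V'})\begin{bmatrix}I\\V\end{bmatrix}$$
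gives $\|V-V'\|_2\le2\|P_V-P_{V'}\|_2$. Draw $V$ uniformly from the unit ball of the spectral norm. Fix the random numbers so that the success probability is at least $0.99$. Each state is correct only within a ball of radius $2\rho$, so comparing volumes gives $0.99\le2^B(2\rho)^{r(n-r)}$. ∎

For approximation with error $\mu$, we have $\rho=2\mu/\lambda$. The choices $(r,\lambda)=(d,2^{L/d}\mu)$ and $(\lfloor d/4\rfloor,16\mu)$ both give matrices in $\mathcal A$. Under the assumptions of Theorem 1.1, they yield
$$B^*\ge(n-d)(L-2d)-1,\qquad B^*\ge cnd. \tag{3.1}$$
These bounds use only positive semidefinite matrices and one nonzero update.

The dependence on $T$ comes from the following result, which is proved in Appendix A.

**Proposition 3.2.** *Under the assumptions of Theorem 1.1, let $r=\lfloor d/10\rfloor$ and $T\ge64$. Then $B^*\ge\frac12r(n-r)\lfloor\log_{32}(T/2)\rfloor$.*

Together with (3.1), this completes the proof of Theorem 1.1. The hard inputs in Proposition 3.2 are indefinite. For the positive semidefinite members of $\mathcal A$, our bounds match up to constants when $T$ is bounded or $L\ge d\log2T$.

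### 3.2. Order-preserving formats

Rounding to a $b$-bit floating point format, or to a saturating fixed point format, is a nondecreasing function with at most $2^b$ values. So is stochastic rounding, once its random number is fixed. The next theorem shows that such formats are suboptimal even if the product is computed exactly and rounded only once.

**Theorem 3.3.** *Let $n\ge Cr$ and $\Gamma=\log(\kappa/\sqrt r)\ge3$. Let $R$ be orthogonal, let $\Omega\in\mathbb R^{n\times k}$ with $k$ arbitrary, and let each $\varphi_{ij}$ be a nondecreasing function on $\mathbb R$ with at most $2^{b_j}$ values, where the $b_j\ge1$ are fixed. The matrices and functions may be random but are independent of $A$.*

*Suppose a decoder receives the values $\varphi_{ij}((RA\Omega)_{ij})$ and at most $nr/20$ further bits that depend arbitrarily on $A$. Suppose it attains error $\mu$ with probability $0.99$ for every positive semidefinite $A$ with*
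$$\operatorname{rank}A\le r+1,\qquad\lambda_1\le\kappa\mu,\qquad\lambda_2\le4\mu .$$
*Then $\sum_jb_j\ge c\,r\,\Gamma$.*

The proof is in Appendix B. The further bits allow the decoder to use a pilot. The theorem does not cover formats whose scaling depends on the data.

## 4. Preconditioning

Let $A$ be positive semidefinite, and consider the system $(A+\mu I)x=b$. Let $\widehat A_+=U\Theta U^T$ be obtained from $\widehat A$ by deleting its negative eigenvalues. The matrix
$$P=I-UU^T+\mu^{-1}U(\Theta+\mu I)U^T=\mu^{-1}(\widehat A_++\mu I)$$
belongs to the family of limited memory preconditioners considered in [6, 9].

**Theorem 4.1.** *Under the assumptions of Theorem 1.1, there is a single-pass algorithm with $(1+\epsilon)nL+C\epsilon^{-1}nd\log2T$ bits that, for each positive semidefinite $A\in\mathcal A$, returns a preconditioner with*
$$\kappa_2\big(P^{-1/2}(A+\mu I)P^{-1/2}\big)\le4$$
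*with probability $0.99$. Any single-pass algorithm that returns a positive definite $P$, of any form, with this guarantee needs at least $(n-d)(L/2-3d)-1$ bits.*

*Proof.* Run the algorithm of Section 2.5 so that its error is at most $\mu/2$. Then $\lambda_{\min}(\widehat A)\ge-\mu/2$, and so $\|A-\widehat A_+\|_2\le\mu$. Each of $A+\mu I$ and $\widehat A_++\mu I$ is at most twice the other in the semidefinite order. This proves the upper bound.

For the lower bound, take $r=d$ and $\lambda=2^{L/d}\mu$ in Lemma 3.1. Suppose $P$ works for both $A=\lambda P_V$ and $A'=\lambda P_{V'}$. Then there are $\alpha,\alpha'>0$ with
$$\alpha P\preceq A+\mu I\preceq4\alpha P,\qquad\alpha'P\preceq A'+\mu I\preceq4\alpha'P .$$
Since $n>2d$, the two matrices have a common null vector, and evaluating on it gives $\alpha'\le4\alpha$. Hence $A'+\mu I\preceq16(A+\mu I)$. Restricting to the null space of $A$ gives $\|P_{V'}(I-P_V)\|_2^2\le15\mu/\lambda$. The same holds with $V$ and $V'$ exchanged, so we may take $\rho=4\sqrt{\mu/\lambda}$. ∎

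## 5. Examples

In the comparisons below, $T$ is bounded and $n$ is large enough for Theorem 1.1.

*Polynomial decay.* Fix $p>1/2$, and consider positive semidefinite matrices with $\lambda_i\le i^{-p}$. Let $\mu=\frac14(r+1)^{-p}$, with $r$ large. Both $d_\mu$ and $L_\mu$ are $O_p(r)$, so $O_p(nr)$ bits suffice. This is a constant number of bits per entry of the sketch, at every such accuracy. The class contains all matrices in Theorem 3.3 with $\kappa=1/\mu$, so order-preserving formats need at least $c_p\,nr\log r$ bits. Even Algorithm 2.1, which stores one word per entry, needs only $O_p(nr\log\log n)$ bits.

*One dominant eigenvalue.* For the class in Theorem 3.3, we have $L_\mu\le\log\kappa+2r$. Wrap-around arithmetic uses $O(n(r+\log\kappa))$ bits, whereas order-preserving formats need at least $cnr\log(\kappa/\sqrt r)$. The ratio is of order at least $\min(r,\log\kappa)$ when $\kappa\ge r$.

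*Exponential decay.* If the eigenvalues decay geometrically from $2^\ell\mu$ to $\mu$ over the first $d$ indices, then $L$ is about $d\ell/2$. By (3.1), no method can improve on a bit count of order $nd\ell$ for matrices with this decay by more than a constant factor, since the class includes matrices with $d/2$ eigenvalues equal to $2^{\ell/2}\mu$ when the decay is read as an upper bound.

## 6. Conclusions

For symmetric matrices of sufficiently large dimension, we have determined the memory needed for single-pass approximation up to a constant factor, and asymptotically exactly when $L$ dominates. The two factors in (1.1) play different roles. The term $\frac12\log n$ reflects the accumulation of $n$ updates, and a term of order $\log T$ is unavoidable for general update sequences. The term $\log(\lambda_1/\lambda_k)$ is due to the number format. With wrap-around arithmetic, the largest eigenvalue can be replaced by a geometric mean, and the main accumulators need no protection against overflow.

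We have not optimized the constants, analysed rounding errors in the working precision, or run experiments. It remains open whether the term $nd\log T$ is necessary for positive semidefinite matrices, and whether the factor two in Theorem 4.1 can be removed.

## References

[1] P. Amestoy, O. Boiteau, A. Buttari, M. Gerest, F. Jézéquel, J.-Y. L'Excellent, and T. Mary, *Mixed precision low-rank approximations and their application to block low-rank LU factorization*, IMA J. Numer. Anal., 43 (2023).

[2] K. Bonawitz, F. Salehi, J. Konečný, B. McMahan, and M. Gruteser, *Federated learning with autotuned communication-efficient secure aggregation*, Asilomar Conference, 2019.

[3] C. Boutsidis, D. P. Woodruff, and P. Zhong, *Optimal principal component analysis in distributed and streaming models*, STOC, 2016.

[4] M. Braverman, S. Garg, and D. P. Woodruff, *The coin problem with applications to data streams*, FOCS, 2020.

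[5] A. Bucci, Y. Nakatsukasa, and T. Park, *Numerical stability of the Nyström method*, arXiv:2511.15583, 2025.

[6] E. Carson and I. Daužickaitė, *Single-pass Nyström approximation in mixed precision*, SIAM J. Matrix Anal. Appl., 45 (2024); arXiv:2205.13355.

[7] K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model*, STOC, 2009.

[8] G. J. Foschini, *Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas*, Bell Labs Tech. J., 1 (1996).

[9] Z. Frangella, J. A. Tropp, and M. Udell, *Randomized Nyström preconditioning*, SIAM J. Matrix Anal. Appl., 44 (2023).

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011).

[11] J. Körner and K. Marton, *How to encode the modulo-two sum of binary sources*, IEEE Trans. Inform. Theory, 25 (1979).

[12] Y. Nakatsukasa, *Fast and stable randomized low-rank matrix approximation*, arXiv:2009.11392, 2020.

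[13] O. Ordentlich and U. Erez, *Integer-forcing source coding*, IEEE Trans. Inform. Theory, 63 (2017).

[14] E. Romanov and O. Ordentlich, *Blind unwrapping of modulo reduced Gaussian vectors: recovering MSBs from LSBs*, IEEE Trans. Inform. Theory, 67 (2021).

[15] R. Saha, V. Srivastava, and M. Pilanci, *Matrix compression via randomized low rank and low precision factorization*, NeurIPS, 2023.

[16] J. A. Tropp, *Improved analysis of the subsampled randomized Hadamard transform*, Adv. Adapt. Data Anal., 3 (2011).

[17] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Fixed-rank approximation of a positive-semidefinite matrix from streaming data*, NeurIPS, 2017.

[18] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Practical sketching algorithms for low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 38 (2017).

[19] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab., 18 (2013).

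[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix A. Proof of Proposition 3.2

*Reduction to summation.* Take
$$H_t=\begin{bmatrix}0&V_t^T\\V_t&0\end{bmatrix},$$
where the $V_t\in\mathbb R^{(n-r)\times r}$ have independent centred Gaussian entries of variance $100\mu^2/((n-r)T)$. Put $V=\sum_tV_t$, so that $\mathbb E\|V\|_F^2=100r\mu^2$.

With probability tending to one as $n\to\infty$, uniformly in $r$, we have $\|V\|_2\le30\mu$ and $\|V\|_F\le11\mu\sqrt r$. In that case $A\in\mathcal A$, because $A$ has rank at most $2r$ and $2r\log30\le d\le L$.

Let $\widehat V$ be the lower left block of the output, projected onto the Frobenius ball of radius $11\mu\sqrt r$. When the two bounds on $V$ hold, the squared error is at most $r\mu^2$ on success and at most $484r\mu^2$ on failure. The remaining event contributes $o(r\mu^2)$ by the Cauchy–Schwarz inequality. Thus, for $n$ above an absolute constant,
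$$\mathbb E\|V-\widehat V\|_F^2\le(1+4.84+o(1))\,r\mu^2\le\tfrac1{10}\mathbb E\|V\|_F^2 .$$

Fix the algorithm's random numbers so that this inequality still holds. After rescaling, $V_1,\dots,V_T$ are independent standard Gaussian vectors in $\mathbb R^\nu$, where $\nu=r(n-r)$. The state $\mathsf M_t$ is a function of $\mathsf M_{t-1}$ and $V_t$, and $\mathsf M_T$ determines $\sum_tV_t$ with mean square error at most $\nu T/10$.

*The error made at each step.* Put $u_0=0$ and
$$u_t=\mathbb E[V_1+\dots+V_t\mid\mathsf M_t],\qquad\Delta_t=u_{t-1}+V_t-u_t .$$
Since $V_t$ is independent of the past, $u_t=\mathbb E[u_{t-1}+V_t\mid\mathsf M_t]$. It follows that $\mathbb E[\Delta_t\mid\mathsf M_t,V_{t+1},\dots,V_T]=0$. Every later $\Delta_{t'}$ is a function of these conditioning variables, so the $\Delta_t$ are orthogonal. Their sum is $\sum_tV_t-u_T$. Hence $\varepsilon_t=\mathbb E\|\Delta_t\|_2^2$ satisfies $\sum_t\varepsilon_t\le\nu T/10$.

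*Information at each scale.* Let $t>T/2$, and let $h=32^i\le T/2$ with $i\ge1$. Put
$$U=\sum_{t-h<s\le t-h/32}V_s .$$
This is Gaussian with covariance $\frac{31}{32}hI$, and it is independent of $V_{\le t-h}$. The estimate $u_t-u_{t-h}$ is a function of $\mathsf M_t$ and $V_{\le t-h}$, and
$$u_t-u_{t-h}-U=\sum_{t-h/32<s\le t}V_s-\sum_{t-h<s\le t}\Delta_s .$$
Its mean square error $e_{t,h}$ is at most $2\big(\nu h/32+\sum_{t-h<s\le t}\varepsilon_s\big)$. Each $\varepsilon_s$ occurs for at most $h$ values of $t$. The average of $e_{t,h}$ over $T/2<t\le T$ is therefore at most
$$2\left(\tfrac1{32}+\tfrac15\right)\nu h\le\tfrac12\cdot\tfrac{31}{32}\,\nu h .$$

The Gaussian distribution maximizes differential entropy for a given second moment. Consequently, the conditional mutual information satisfies
$$\mathrm I\big(\mathsf M_t;\,(V_s)_{t-h<s\le t-h/32}\,\big|\,V_{\le t-h}\big)\ge\frac\nu2\log\frac{\frac{31}{32}\nu h}{e_{t,h}} .$$
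By Jensen's inequality, the average of the right-hand side over $t$ is at least $\nu/2$.

For fixed $t$, the intervals belonging to successive values of $i$ are adjacent. By the chain rule, the sum of the left-hand sides over $i$ is at most the entropy of $\mathsf M_t$, which is at most $B$. Averaging over $t$ gives $B\ge\frac\nu2\lfloor\log_{32}(T/2)\rfloor$. ∎

## Appendix B. Proof of Theorem 3.3

Take
$$A=\frac{\kappa\mu}{4n}\,\xi\xi^T+4\mu\Pi,$$
where $\xi$ is a standard Gaussian vector and $\Pi$ is an independent, uniformly distributed orthogonal projector of rank $r$. Since $\kappa\ge8$, this matrix is admissible whenever $\|\xi\|_2^2\le2n$. That event has probability at least $0.99$. We can therefore fix all other randomness so that the success probability is at least $0.98$. We may assume that the columns $\omega_j$ of $\Omega$ are unit vectors.

Call column $j$ *long* if $b_j>\Gamma/4$, and *short* otherwise. If at least $r/2$ columns are long, the theorem follows. Otherwise their span $\mathcal S$ has dimension $s<r/2$. Let $\mathcal C$ denote the pair consisting of $\xi$ and the restriction of $\Pi$ to $\mathcal S$. This pair determines all long columns. We show that the short columns carry little further information, although much is still missing.

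*Information in a short column.* Let $a_i^T$ be row $i$ of $R$. Then
$$(RA\Omega)_{ij}=\frac{\kappa\mu}{4n}(\zeta+\gamma_{ij}),\qquad\zeta=(a_i^T\xi)(\omega_j^T\xi),\qquad\gamma_{ij}=\frac{16n}{\kappa}\,a_i^T\Pi\omega_j .$$
The quadratic form $\zeta$ has eigenvalues $(a_i^T\omega_j\pm1)/2$, one of which has modulus at least $1/2$. Condition on all coordinates of $\xi$ except the one along that eigenvector. Since the $\chi_1^2$ density is decreasing, we obtain
$$\mathbb P(|\zeta-y|\le t)\le\mathbb P(\chi_1^2\le4t)\le2\sqrt t\qquad\text{for all } y\in\mathbb R,\ t\ge0 .$$

Let $q_{ij}$ be the probability that deleting $\gamma_{ij}$ changes the stored value. A change requires $\zeta$ to lie within $|\gamma_{ij}|$ of one of fewer than $2^{b_j}$ jump points. Hence $q_{ij}\le2^{b_j+1}\,\mathbb E|\gamma_{ij}|^{1/2}$.

Since $\mathbb E\|\Pi\omega_j\|_2^2=r/n$, we have $\frac1n\sum_i\mathbb E\gamma_{ij}^2=256r/\kappa^2$. For a short column, Jensen's inequality gives
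$$\frac1n\sum_iq_{ij}\le2^{b_j+3-\Gamma/2}\le8\cdot2^{-\Gamma/4}.$$
By Fano's inequality, the entropy of a stored value given $\xi$ is at most $2\sqrt{q_{ij}}+q_{ij}b_j\le3b_j\sqrt{q_{ij}}$. The data $\mathcal D$ received by the decoder therefore satisfy
$$\mathrm H(\mathcal D\mid\mathcal C)\le9n\,2^{-\Gamma/8}\sum_jb_j+nr/20. \tag{B.1}$$

*Information that is missing.* Almost surely, $\mathcal U=(\mathcal S+\Pi\mathcal S)^\perp$ has dimension $n-2s$. The projector $\Pi$ is the sum of the projector onto $\Pi\mathcal S$ and a projector $\Pi'$ of rank $r-s$ in $\mathcal U$. By orthogonal invariance, $\Pi'$ is uniformly distributed given $\mathcal C$. We may thus generate its range by $r-s$ independent Gaussian vectors in $\mathcal U$.

Given $\mathcal C$, a fixed output is correct only for a set of projectors $\Pi'$ of diameter at most $1/2$. If this set is nonempty, let $\Pi'_*$ be a member. For $\Pi'$ to lie in the set, each generating vector $g$ must satisfy $\|(I-\Pi'_*)g\|_2\le\|g\|_2/2$. This is the event $3\chi^2_{n-r-s}\le\chi^2_{r-s}$ for two independent chi-squared variables. Its probability is at most
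$$\mathbb E\exp\left(\tfrac14\chi^2_{r-s}-\tfrac34\chi^2_{n-r-s}\right)=2^{(r-s)/2}(5/2)^{-(n-r-s)/2}\le2^{-n/4}.$$
A fixed output is therefore correct with conditional probability at most $2^{-nr/8}$.

The actual output is correct with probability at least $0.98$. Applying the data processing inequality to the event of success gives
$$\mathrm H(\mathcal D\mid\mathcal C)\ge\mathrm I(\Pi;\mathcal D\mid\mathcal C)\ge0.98\,nr/8-1 .$$
Comparison with (B.1) yields $\sum_jb_j\ge c\,r\,2^{\Gamma/8}$, and hence $\sum_jb_j\ge c\,r\,\Gamma$ after decreasing $c$. ∎
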